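# The Nonanticipative Rate Distortion Function of a $p$-Dimensional Gauss–Markov Process under Mean Square Error Is at Most $4p^2$ Times Shannon's

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the factor by which causality can increase the mutual information needed to estimate a Gaussian process to a given mean square error. For every time-varying $p$-dimensional Gauss–Markov process, every finite horizon and every distortion level, the nonanticipative rate distortion function is at most $4p^2$ times the classical one. The constant is optimal for each $p$, and is approached by stationary sources at low rates. The bound is realized by a predictive filter with one scalar gain per time step. It also gives a lower bound on the mean square error of every estimator of such a process, causal or not. For Gaussian processes of unrestricted order no constant suffices. If the causal estimator is allowed $1+\epsilon$ times the distortion, the worst ratio over all such processes is $(1+o(1))\pi^{-2}\ln^2(1/\epsilon)$ as $\epsilon\to0$.

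**Key words.** Nonanticipative rate distortion function, causal filters, Gauss–Markov processes, Hankel singular values, Hardy's inequality.

## 1. Introduction

Gorbunov and Pinsker [2] added a causality constraint to Shannon's Rate Distortion Function (RDF). The resulting quantity is now usually called the Nonanticipative RDF (NRDF). Tatikonda, Sahai and Mitter [3] connected it to control over communication channels, and Tanaka *et al.* [4] computed it for Gauss–Markov sources by semidefinite programming.

Stavrou, T. Charalambous, C. D. Charalambous and Loyka [1] used the NRDF to design filters for time-varying multidimensional Gauss–Markov processes. They also used it to bound the Mean Square Error (MSE) of an estimator in terms of the information it carries. Their reverse-waterfilling formula for the NRDF is not exact in general [5], and nothing below relies on it.

The lower bound in [1, Section 5] is stated for arbitrary estimators. The NRDF, however, is an infimum over causal estimators, and a smoother carrying the same information may have a smaller error. This suggests asking what the NRDF does imply about estimators that are not causal.

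### 1.1. Problem Statement

Let $R_{0,n}(D)$ and $R^{na}_{0,n}(D)$ denote the RDF and the NRDF under MSE distortion. Clearly $R_{0,n}(D)\le R^{na}_{0,n}(D)$.

**Problem 1.** (Reverse comparison) Is there a constant $\kappa(p)$ such that
$$R^{na}_{0,n}(D)\le\kappa(p)\,R_{0,n}(D)$$
for every time-varying $p$-dimensional Gauss–Markov process, every $n$ and every $D>0$? If so, what is the least such constant, and which filter realizes it?

Such a constant turns every converse for filters into a converse for all estimators.

### 1.2. Relation between Additive and Multiplicative Bounds

The closest earlier results concern the difference of the two functions. It is at most half a bit per scalar sample; see Zamir, Kochman and Erez [6]. Derpich and Østergaard [7] improved this bound for stationary Gaussian sources. For such sources the difference vanishes at high resolution, under regularity conditions [6, 8].

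The half-bit bound says little when the rate per sample is small. For example, if a continuous-time system is sampled faster and faster, half a bit per sample becomes an unbounded rate per second. A bound on the ratio is unaffected by the sampling period. We are not aware of an earlier bound on the ratio that is uniform over time-varying Gauss–Markov sources.

### 1.3. Contributions

**(R1)** We solve Problem 1: the least constant is $\kappa(p)=4p^2$. No stability, controllability or nondegeneracy assumption is needed. The bound is realized by the feedback architecture of [1], with the gain matrix replaced by a scalar. It extends to weighted and per-letter MSE constraints.

**(R2)** Over all Gaussian processes, we show that the supremum of $R^{na}_{0,n}((1+\epsilon)D)/R_{0,n}(D)$ is asymptotic to $\pi^{-2}\ln^2(1/\epsilon)$ as $\epsilon\to0$. Thus a small tolerance in the MSE removes the dependence on dimension.

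Both results concern mutual information. They do not include the further loss of a zero-delay quantizer.

Section 2 fixes notation, and Section 3 defines the two functions and compares them at low rates. Section 4 gives two matrix inequalities. Sections 5 and 6 contain (R1) and (R2), and Section 7 concludes. The longer proofs are in the appendices.

## 2. Notation

Logarithms are natural, and $X^t=(X_0,\dots,X_t)$. For a matrix $M$, the operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_1$. Its singular values, padded with zeros, are $s_1(M)\ge s_2(M)\ge\cdots$. The semidefinite order is $\preceq$.

Let $T=(T_{ts})_{0\le t,s\le n}$ be block lower triangular. We write $T_t$ for its $t$-th block row. Its *corners* are the submatrices
$$\mathcal H_j(T)=(T_{ts})_{s\le j\le t},\qquad j=0,\dots,n.$$

## 3. RDF and NRDF of Gaussian Processes

Let $X_0,\dots,X_n$ be zero-mean jointly Gaussian vectors. A *reproduction* $Y^n$ is generated from $X^n$ by an arbitrary stochastic kernel. It is *nonanticipative* if, for each $t$, the conditional law of $Y^t$ given $X^n$ depends only on $X^t$. Given weight matrices $C_t$, put
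$$\mathcal I(Y)=I(X^n;Y^n),\qquad d(Y)=\sum_{t=0}^n\mathbb E\|C_t(X_t-Y_t)\|^2 .$$
The ordinary MSE corresponds to $C_t=I$.

**Definition 3.1.** (RDF and NRDF) For $D>0$,
$$R_{0,n}(D)=\frac1{n+1}\inf\{\mathcal I(Y):\ d(Y)\le(n+1)D\}.$$
The NRDF $R^{na}_{0,n}(D)$ is defined in the same way, with $Y^n$ nonanticipative.

Write $X_t=\sum_{s\le t}F_{ts}\Xi_s$, where $\Xi=(\Xi_0,\dots,\Xi_n)$ is a standard Gaussian vector. Gram–Schmidt orthogonalization always provides such a representation, and any one may be used. Set $T_{ts}=C_tF_{ts}$, so that $C_tX_t=T_t\Xi$.

Let $\mu_i$ be the nonzero eigenvalues of $TT^{\mathsf T}$. Classical reverse-waterfilling [9, Section 10.3.3] states that
$$(n+1)R_{0,n}(D)=\min\Big\{\frac12\sum_i\ln\frac{\mu_i}{\delta_i}:\ 0<\delta_i\le\mu_i,\ \sum_i\delta_i\le(n+1)D\Big\}.\tag{3.1}$$
For $\xi>0$ define
$$\phi_\xi(\mu)=\begin{cases}\mu,&0\le\mu\le\xi,\\ \xi+\xi\ln(\mu/\xi),&\mu>\xi,\end{cases}
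\qquad \Psi_\xi(T)=\sum_i\phi_\xi\big(s_i(T)^2\big).$$
For $\mu>0$, $\phi_\xi(\mu)$ is the minimum of $\delta+\xi\ln(\mu/\delta)$ over $0<\delta\le\mu$. Hence every reproduction satisfies
$$d(Y)+2\xi\,\mathcal I(Y)\ge\Psi_\xi(T).\tag{3.2}$$

The next lemma is the source of both of our lower bounds on the ratio.

**Lemma 3.2.** (Comparison at low rates) *Let $T\ne0$ and $h\ge\max_j\|\mathcal H_j(T)\|$.*

**(1)** *For every $D>0$,*
$$2(n+1)R^{na}_{0,n}(D)\ge\frac{\|T\|_F^2-(n+1)D}{h^2}.$$

**(2)** *If $0<\alpha<1$ and $(n+1)D=\|T\|_F^2-\alpha\|T\|^2$, then*
$$0<2(n+1)R_{0,n}(D)\le-\ln(1-\alpha).$$

*Proof.* (1) Let $Y^n$ be nonanticipative. Put $\widehat\Xi^{(t)}=\mathbb E\{\Xi\mid Y^t\}$ and $\widehat\Xi^{(-1)}=0$. Let $\Sigma_j$ be the covariance of the martingale increment $\widehat\Xi^{(j)}-\widehat\Xi^{(j-1)}$. Since $(\Xi_s)_{s>j}$ is independent of $Y^j$, the matrix $\Sigma_j$ is supported on the blocks $0,\dots,j$. Conditional expectation minimizes the MSE, so
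$$d(Y)\ge\|T\|_F^2-\sum_j\sum_{t\ge j}\operatorname{tr}(T_t\Sigma_jT_t^{\mathsf T})\ge\|T\|_F^2-h^2\sum_j\operatorname{tr}\Sigma_j.$$
The Gaussian maximum entropy bound gives
$$2\mathcal I(Y)=2I(\Xi;Y^n)\ge-\ln\det\Big(I-\sum_j\Sigma_j\Big)\ge\sum_j\operatorname{tr}\Sigma_j.$$

(2) In (3.1), take $\delta_1=(1-\alpha)\mu_1$ for the largest eigenvalue and $\delta_i=\mu_i$ for the others. The minimum is positive because $(n+1)D<\sum_i\mu_i$. ∎

## 4. Two Matrix Inequalities

The first inequality bounds a triangular matrix by its corners.

**Theorem 4.1.** (Hardy inequality for corners) *Every block lower triangular matrix satisfies*
$$\|T\|\le2\max_j\|\mathcal H_j(T)\|_1.$$

*Proof.* See Appendix A. ∎

**Remark 1.** (Relations to existing results) For scalar entries $T_{ts}=c_tb_s$, $s\le t$, this is the discrete form of Muckenhoupt's weighted Hardy inequality [10]. For time-invariant systems it corresponds to the bound of Enns [11] and Glover [12] by twice the sum of the Hankel singular values. Related bounds for time-varying balanced truncation appear in [13]. We need a bound with no penalty for time variation, and therefore give a direct proof.

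The second inequality lets us pass from low rates to all rates.

**Lemma 4.2.** (Convexity under scaling) *Let $D_1,D_2$ be real diagonal matrices. Then $\theta\mapsto\Psi_\xi(e^{-\theta D_1}Te^{\theta D_2})$ is convex on $\mathbb R$.*

*Proof.* Let $M_-,M_0,M_+$ be the scaled matrices at $\theta-v,\theta,\theta+v$. Then
$$M_+M_-^{\mathsf T}=e^{-vD_1}M_0M_0^{\mathsf T}e^{vD_1},$$
so the eigenvalues of this product are $s_i(M_0)^2$. The product inequalities of Weyl and Horn [14, Section 3.3] give, for every $k$,
$$\prod_{i\le k}s_i(M_0)^2\le\prod_{i\le k}s_i(M_+M_-^{\mathsf T})\le\prod_{i\le k}s_i(M_+)s_i(M_-).$$
The function $u\mapsto\phi_\xi(e^u)$ has derivative $\min(e^u,\xi)$, so it is increasing and convex. Weak majorization, followed by convexity, yields
$$\Psi_\xi(M_0)\le\sum_i\phi_\xi\big(s_i(M_+)s_i(M_-)\big)\le\tfrac12\Psi_\xi(M_+)+\tfrac12\Psi_\xi(M_-).$$
A continuous midpoint convex function is convex. ∎

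## 5. Time-Varying Multidimensional Gauss–Markov Processes

**Definition 5.1.** (Source) A $p$-dimensional Gauss–Markov process satisfies
$$X_{t+1}=A_tX_t+B_tW_t,\qquad X_t\in\mathbb R^p,\tag{5.1}$$
where $X_0$ is zero-mean Gaussian, the $W_t$ are standard Gaussian vectors, and all of these are independent. The matrices $A_t$, $B_t$ and the covariance of $X_0$ are arbitrary.

Write $X_0=G_0\Xi_0$, and put $G_s=B_{s-1}$ and $\Xi_s=W_{s-1}$ for $s\ge1$. Let $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{s,s}=I$. Then
$$T_{ts}=C_t\Phi_{t,s}G_s=(C_t\Phi_{t,j})(\Phi_{j,s}G_s),\qquad s\le j\le t.\tag{5.2}$$
Thus every corner has rank at most $p$.

*Scalar-gain filter.* Fix $r=(r_0,\dots,r_n)\in[0,\infty)^{n+1}$ and put $\eta_t=1-e^{-r_t}$. With $A_{-1}Y_{-1}=0$, define
$$K_t=X_t-A_{t-1}Y_{t-1},\qquad Y_t=A_{t-1}Y_{t-1}+\eta_tK_t+V_t.\tag{5.3}$$
Here $\Pi_t=\operatorname{Cov}(K_t)$, and $V_t\sim N(0,\eta_t(1-\eta_t)\Pi_t)$ is independent of $(X^n,V^{t-1})$. This is the feedback realization of [1] with gain matrix $\eta_tI$.

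**Lemma 5.2.** (Performance of the filter) *The reproduction (5.3) is nonanticipative and satisfies*
$$\mathcal I(Y)\le\frac p2\sum_tr_t,\qquad d(Y)=\Delta(r):=\sum_{s\le t}e^{-(r_s+\dots+r_t)}\|T_{ts}\|_F^2.\tag{5.4}$$

*Proof.* Nonanticipation is clear from (5.3). The error $X_t-Y_t=(1-\eta_t)K_t-V_t$ has covariance $P_t=e^{-r_t}\Pi_t$ and is uncorrelated with $\eta_tK_t+V_t$. By induction, $K_t$ is independent of $Y^{t-1}$, and $X_t-Y_t$ is independent of $Y^t$. The chain rule therefore gives
$$\mathcal I(Y)=\sum_tI(K_t;\eta_tK_t+V_t)=\frac12\sum_tr_t\operatorname{rank}\Pi_t.$$
Moreover, $\Pi_{t+1}=A_tP_tA_t^{\mathsf T}+B_tB_t^{\mathsf T}$. Iterating,
$$P_t=\sum_{s\le t}e^{-(r_s+\dots+r_t)}\Phi_{t,s}G_sG_s^{\mathsf T}\Phi_{t,s}^{\mathsf T},$$
which gives the distortion. ∎

We now state the main theorem.

**Theorem 5.3.** (Sharp comparison of NRDF and RDF) *Consider any source (5.1), any weights $C_t$ and any horizon $n$.*

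**(1)** *Every reproduction $\widetilde Y^n$ with $\mathcal I(\widetilde Y)<\infty$, not necessarily causal or Gaussian, satisfies*
$$d(\widetilde Y)\ge\min\Big\{\Delta(r):\ r\ge0,\ \sum_tr_t=8p\,\mathcal I(\widetilde Y)\Big\}.\tag{5.5}$$

**(2)** *At a minimizer of (5.5), the filter (5.3) has distortion at most $d(\widetilde Y)$ and information at most $4p^2\mathcal I(\widetilde Y)$. Consequently, for every $D>0$,*
$$R_{0,n}(D)\le R^{na}_{0,n}(D)\le4p^2R_{0,n}(D).\tag{5.6}$$

**(3)** *The constant is optimal. For every $p\ge1$ and $\beta<4p^2$, there are a stationary $p$-dimensional Gauss–Markov source and a level $D>0$ such that, under unweighted MSE, $R^{na}_{0,n}(D)>\beta R_{0,n}(D)$ for infinitely many $n$.*

*Proof.* See Appendix B. ∎

**Remark 2.**

**(1)** Problem (5.5) is a convex program in $n+1$ scalar variables. The resulting filter shrinks all directions of the prediction error by the same factor. It nevertheless has the same worst-case ratio as the optimal causal estimator.

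**(2)** Suppose that only $S_t=C_tX_t$ is observed, and that it is to be reproduced under MSE. The Kalman estimate $\widehat X_t=\mathbb E\{X_t\mid S^t\}$ obeys a recursion of the form (5.1), depends causally on $S$, and satisfies $C_t\widehat X_t=S_t$. Applying the theorem to $\widehat X$ proves (5.6) for $S$. This covers scalar Gaussian ARMA$(p,p-1)$ processes.

Since the weights are arbitrary, all error matrices can be matched at once.

**Corollary 5.4.** (Error matrices and per-letter constraints) *Let $\widetilde Y^n$ be a reproduction of (5.1) with finite information and finite error matrices $Q_t=\mathbb E\{(X_t-\widetilde Y_t)(X_t-\widetilde Y_t)^{\mathsf T}\}$. There is a nonanticipative $Y^n$ such that $\mathcal I(Y)\le4p^2\mathcal I(\widetilde Y)$ and*
$$\mathbb E\{(X_t-Y_t)(X_t-Y_t)^{\mathsf T}\}\preceq Q_t,\qquad t=0,\dots,n.$$

*Proof.* Let $\mathcal K$ be the convex hull of the error sequences $(P_t(r))_t$ of (5.3), with $r$ ranging over the simplex in (5.5). This set is compact. Suppose it is disjoint from the closed convex set $\{(P_t)_t:P_t\preceq Q_t\text{ for all }t\}$. Strict separation then gives $\Theta_t\succeq0$ such that
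$$\sum_t\operatorname{tr}\Theta_tP_t(r)>\sum_t\operatorname{tr}\Theta_tQ_t$$
for all such $r$. This contradicts (5.5) with $C_t=\Theta_t^{1/2}$.

Hence a finite mixture of the filters has the required errors. Mixtures preserve nonanticipation, and mutual information is convex in the kernel. ∎

### 5.1. Examples

**Example 1.** (Extremal sources) For $0<\theta<1$, let
$$a_i=1-\theta^i,\qquad b_i=\sqrt{1-a_i^2},\qquad A=\operatorname{diag}(a_1,\dots,a_p).$$
Consider the stationary process $X_{t+1}=AX_t+bW_t$ with scalar noise, and the weight
$$C=(bb^{\mathsf T}+\theta^{p+1}I)^{1/2}.$$
For small $\theta$, the modes have widely separated time scales and the corners have norm at most $1+o(1)$. At zero frequency, however, the $p$ modes add coherently, each with gain close to $2$. Appendix B deduces Theorem 5.3(3) from these two facts. Widely separated poles are also the familiar near-extremal case of the Enns–Glover bound.

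**Example 2.** (Reverse-waterfilling has no bounded ratio) Let $A_t=\operatorname{diag}(0,1)$, $B_t=\operatorname{diag}(2,0)$, $\operatorname{Cov}(X_0)=\operatorname{diag}(4,2)$, $C_t=I$ and $D=5$. The filter of [1] uses water level $3$ and spends $\frac12\ln\frac43$ nats at every step. Halving the variance of the constant coordinate at time $0$ also meets the constraint, so
$$R^{na}_{0,n}(5)\le\frac{\ln2}{2(n+1)}.$$
Thus the reverse-waterfilling filter cannot replace (5.3) in Theorem 5.3, whatever the constant.

## 6. Gaussian Processes of Unrestricted Order

By Theorem 5.3(3), no constant works for all Gaussian processes. A small tolerance in the distortion changes this. Define
$$\kappa_\epsilon=\sup\frac{R^{na}_{0,n}((1+\epsilon)D)}{R_{0,n}(D)},$$
where the supremum is over all horizons, Gaussian sources and weights as in Section 3, and all $D>0$ with $R_{0,n}(D)>0$.

**Theorem 6.1.** (Dimension-free comparison) *As $\epsilon\to0$,*
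$$\kappa_\epsilon=\frac1{\pi^2}\ln^2\frac1\epsilon+O\Big(\ln^{8/5}\frac1\epsilon\Big).$$
*The same formula holds when the supremum is restricted to scalar sources and unweighted MSE.*

*Proof.* See Appendix C. ∎

**Remark 3.** (Relations to existing results) The lower bound uses the classical example behind the logarithmic growth of triangular truncation [15]. The upper bound borrows multiplicative updates and relative entropy from online covering algorithms; see [16], and [17] for an online model of semidefinite programming. The integral formula for the derivative of the matrix logarithm appears in [18].

## 7. Conclusions and Future Directions

Under MSE distortion, causality multiplies the required information by at most $4p^2$ for a Gauss–Markov source of dimension $p$. For general Gaussian sources with tolerance $\epsilon$, the worst factor is asymptotic to $\pi^{-2}\ln^2(1/\epsilon)$. Both constants are sharp. We have not determined the best factor as a joint function of $p$ and $\epsilon$. We also do not know whether Theorem 6.1 extends to non-Gaussian sources.

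## Appendix A. Proof of Theorem 4.1

We first record a fact about Lyapunov equations. For symmetric matrices,
$$\sigma\succ0,\quad \sigma E+E\sigma=F\succeq0\quad\Longrightarrow\quad E\succeq0\ \text{ and }\ F\preceq2(\operatorname{tr}\sigma)E.\tag{A.1}$$
Indeed, $E=\int_0^\infty e^{-v\sigma}Fe^{-v\sigma}dv$. If $F\succ0$, then $E\succ0$, and the positive definite matrix $E^{-1/2}FE^{-1/2}$ has trace $2\operatorname{tr}\sigma$. Its largest eigenvalue is at most its trace. The general case follows by continuity.

For $M,N\succ0$, define
$$\sigma(M,N)=(M^{1/2}NM^{1/2})^{1/2},\qquad\Gamma=M^{-1/2}\sigma(M,N)M^{-1/2}.$$
Then $\Gamma\succ0$ and $\Gamma M\Gamma=N$. The trace of $\sigma(M,N)$ is the sum of the square roots of the eigenvalues of $MN$. It is therefore symmetric in $M,N$ and nondecreasing in each.

Suppose that $M,N$ move smoothly, with $\dot M\succeq0$, $\dot N\preceq0$ and $2\operatorname{tr}\sigma(M,N)\le\gamma$. Differentiating $\Gamma M\Gamma=N$ gives $\sigma E+E\sigma=F$, where
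$$E=-M^{1/2}\dot\Gamma M^{1/2},\qquad F=M^{1/2}(\Gamma\dot M\Gamma-\dot N)M^{1/2}.$$
By (A.1),
$$-\gamma\dot\Gamma\succeq\Gamma\dot M\Gamma-\dot N.\tag{A.2}$$

Now let $E_t$ be the orthogonal projection onto the $t$-th input block of $T$. Fix an input vector $u$ and $\zeta>0$, and put
$$M_t=\zeta I+\sum_{s\le t}E_s,\qquad N_t=\zeta I+\sum_{k\ge t}T_k^{\mathsf T}T_k,\qquad x_t=\sum_{s\le t}E_su.$$
Empty sums are zero. Let $\gamma=2\max_{0\le t\le n}\operatorname{tr}\sigma(M_t,N_t)$.

For $t=0,\dots,n$, move the triple $(M,N,x)$ along the following two line segments, each in unit time. On both we have $M\preceq M_t$ and $N\preceq N_t$, so (A.2) applies.

*Input step.* Move from $(M_{t-1},N_t,x_{t-1})$ to $(M_t,N_t,x_t)$. Here $\dot M=E_t$ and $\dot x=E_tu$, so the derivative of $\gamma x^{\mathsf T}\Gamma x$ is at most
$$-\|E_t\Gamma x\|^2+2\gamma\langle E_t\Gamma x,E_tu\rangle\le\gamma^2\|E_tu\|^2.$$

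*Output step.* Move from $(M_t,N_t,x_t)$ to $(M_t,N_{t+1},x_t)$. Here $\dot N=-T_t^{\mathsf T}T_t$, so the derivative is at most $-\|T_tx_t\|^2$. By triangularity, $T_tx_t=T_tu$.

The quantity $\gamma x^{\mathsf T}\Gamma x$ starts at zero and is nonnegative at the end. Summing over all steps gives $\|Tu\|^2\le\gamma^2\|u\|^2$. Finally, $\operatorname{tr}\sigma(M_t,N_t)\to\|\mathcal H_t(T)\|_1$ as $\zeta\to0$. ∎

## Appendix B. Proof of Theorem 5.3

**(1)** We may assume $T\ne0$. For $r\in\mathbb R^{n+1}$, define the block lower triangular matrix $T(r)$ by
$$T(r)_{ts}=e^{-(r_s+\dots+r_t)/2}\,T_{ts},\qquad s\le t.$$
From (5.4),
$$\Delta(r)=\|T(r)\|_F^2,\qquad-\frac{\partial\Delta}{\partial r_j}(r)=\|\mathcal H_j(T(r))\|_F^2.\tag{B.1}$$

Let $r$ be a minimizer in (5.5), and put
$$\nu=\max_j\|\mathcal H_j(T(r))\|_F^2>0,\qquad\xi=4p\nu.$$
Optimality on the simplex gives $-\partial\Delta/\partial r_j=\nu$ whenever $r_j>0$. Therefore
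$$-\frac d{d\theta}\Delta(\theta r)\Big|_{\theta=1}=\nu\sum_jr_j=2\xi\,\mathcal I(\widetilde Y).\tag{B.2}$$

We have $T(\theta r)=e^{-\theta D_1}Te^{\theta D_2}$, where $D_1$ equals $\frac12\sum_{j\le t}r_j$ on output block $t$, and $D_2$ equals $\frac12\sum_{j<s}r_j$ on input block $s$. In particular, the corners of $T(r)$ still have rank at most $p$. Their nuclear norms are thus at most $\sqrt{p\nu}$, and Theorem 4.1 gives
$$\|T(r)\|^2\le4p\nu=\xi.\tag{B.3}$$

Put $\psi(\theta)=\Psi_\xi(T(\theta r))$. For all $\mu\ge0$,
$$0\le\mu-\phi_\xi(\mu)\le\frac{\max(\mu-\xi,0)^2}{2\xi}.$$
By (B.3), the squared singular values of $T(\theta r)$ are at most $\xi+O(|\theta-1|)$ near $\theta=1$. Hence
$$\psi(\theta)=\Delta(\theta r)+O\big((\theta-1)^2\big).$$
It follows that $\psi(1)=\Delta(r)$ and, by (B.2), that $\psi'(1)=-2\xi\,\mathcal I(\widetilde Y)$.

By Lemma 4.2, $\psi$ is convex, so it lies above its tangent at $1$. Combining this with (3.2),
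$$d(\widetilde Y)+2\xi\,\mathcal I(\widetilde Y)\ \ge\ \psi(0)\ \ge\ \psi(1)-\psi'(1)\ =\ \Delta(r)+2\xi\,\mathcal I(\widetilde Y).$$
This proves (5.5).

**(2)** By Lemma 5.2, the filter has distortion $\Delta(r)\le d(\widetilde Y)$ and information at most $\frac p2\cdot8p\,\mathcal I(\widetilde Y)$. Taking the infimum over admissible $\widetilde Y^n$ gives (5.6).

**(3)** Take the source and weight of Example 1. Since $C$ is invertible, this is the unweighted problem for the stationary $p$-dimensional Gauss–Markov process $CX_t$.

*Corners.* The covariance of $X_t$ is $\mathcal G=\sum_{k\ge0}A^kbb^{\mathsf T}A^k$, with entries $b_ib_j/(1-a_ia_j)$. Its diagonal entries equal $1$, and $0\le\mathcal G_{ij}\le2\theta^{|i-j|/2}$. Thus $\mathcal G\to I$ as $\theta\to0$. Also, since $1-a_i^2\ge\theta^p$,
$$\sum_{k\ge0}A^kC^2A^k\preceq\mathcal G+\theta I.$$
The factorization (5.2) shows that, for every horizon and every $j$,
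$$\|\mathcal H_j(T)\|^2\le h^2:=\|\mathcal G\|\,(\|\mathcal G\|+\theta).$$
Note that $h\to1$ as $\theta\to0$.

*Operator norm.* Since $C^2\succeq bb^{\mathsf T}$, we can write $b=Cv$ with $\|v\|\le1$. The matrix $TT^{\mathsf T}$ is the covariance of $(CX_t)_t$, so
$$\|T\|^2\ge\frac1{n+1}\operatorname{Var}\Big(\sum_{t=0}^nb^{\mathsf T}X_t\Big)\ \xrightarrow[n\to\infty]{}\ \Big(\sum_{k\ge0}b^{\mathsf T}A^kb\Big)^2=\Big(\sum_{i=1}^p(1+a_i)\Big)^2.$$
The last expression tends to $4p^2$ as $\theta\to0$.

*Conclusion.* Choose $\theta$ small, then a horizon $n_0$ large, then $\alpha>0$ small, so that the matrix $T$ for horizon $n_0$ satisfies
$$\frac{\alpha\|T\|^2}{-h^2\ln(1-\alpha)}>\beta.$$
Set $D=\mathbb E\|CX_0\|^2-\alpha\|T\|^2/(n_0+1)$. Lemma 3.2(1) gives, for every $n$,
$$R^{na}_{0,n}(D)\ge\frac{\alpha\|T\|^2}{2(n_0+1)h^2}.$$
If $n+1$ is a multiple of $n_0+1$, apply a kernel for horizon $n_0$ independently to successive blocks. The total information is at most the sum over the blocks. By stationarity and Lemma 3.2(2),
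$$R_{0,n}(D)\le R_{0,n_0}(D)\le\frac{-\ln(1-\alpha)}{2(n_0+1)}.$$
The last two displays prove the claim. ∎

## Appendix C. Proof of Theorem 6.1

Put $L=\ln(1/\epsilon)$, and assume throughout that $\epsilon$ is smaller than a suitable absolute constant.

### Lower Bound

Let $n+1=q=\lfloor1/\epsilon\rfloor$, and take the scalar source
$$X_t=\sum_{s\le t}\frac{\Xi_s}{t-s+1}.$$
With its columns reversed, each corner is a section of the Hilbert matrix $(1/(i+j+1))_{i,j\ge0}$. Hilbert's inequality [19, Chapter IX] bounds the norm of this matrix by $\pi$. Also $\|T\|_F^2\le2q$, and testing on the constant vector gives
$$\|T\|\ge\frac1q\sum_{k=1}^q\ln k\ge\ln q-1.$$
Take $D$ as in Lemma 3.2(2), with $\alpha=1/L$. Since $\epsilon(n+1)D\le2$, the two parts of that lemma give
$$\kappa_\epsilon\ge\frac{\alpha(\ln q-1)^2-2}{-\pi^2\ln(1-\alpha)}=\frac{L^2}{\pi^2}-O(L).$$

### Upper Bound

For $H\succ0$, let
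$$\mathcal L_H(G)=\int_0^\infty(H+vI)^{-1}G(H+vI)^{-1}dv$$
be the derivative of the matrix logarithm at $H$. This map preserves the semidefinite order.

**Lemma C.1.** *Let $0<\tau\le1$, $a=\ln(2/\tau)$ and $b=a+4\pi\sqrt a$. Suppose that $\tau I\preceq H\preceq2I$, $0\preceq U\preceq I$, $\Theta\succeq0$ and $\operatorname{tr}\Theta H\le1$. Then*
$$\operatorname{tr}\big[U\mathcal L_H(H^{1/2}\Theta H^{1/2})\big]\ge\frac{\pi^2}b\operatorname{tr}U\Theta-\tau.$$

*Proof.* The entire function $g(z)=\operatorname{tr}(UH^z\Theta H^{-z})$ is nonnegative on the imaginary axis. Since $\operatorname{tr}\Theta\le1/\tau$, it satisfies $|g(z)|\le\tau^{-1}e^{a|\operatorname{Re}z|}$.

Diagonalize $H$ and use
$$\frac{x}{2\sinh(x/2)}=\int_{\mathbb R}\frac{\pi e^{isx}}{2\cosh^2\pi s}\,ds.$$
This shows that the left side of the lemma equals $\int\pi g(is)/(2\cosh^2\pi s)\,ds$. As $\cosh y\le e^{y^2/2}$, it is at least $\widehat w(0)$, where
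$$w(s)=\frac\pi2e^{-\pi^2s^2}g(is),\qquad\widehat w(y)=\int_{\mathbb R}w(s)e^{-isy}ds.$$

For $|y|>a$, shift the contour by $-i\operatorname{sgn}(y)(|y|-a)/(2\pi^2)$. This gives
$$|\widehat w(y)|\le\tau^{-1}e^{-(|y|-a)^2/(4\pi^2)},\qquad\text{so}\qquad\sum_{j\ne0}|\widehat w(jb)|\le\frac2\tau\sum_{j\ge1}e^{-4aj^2}\le\tau.$$
The function $w$ is a nonnegative Schwartz function. By Poisson summation,
$$\widehat w(0)+\tau\ge\sum_{j\in\mathbb Z}\widehat w(jb)=\frac{2\pi}b\sum_{k\in\mathbb Z}w\Big(\frac{2\pi k}b\Big)\ge\frac{2\pi}bw(0)=\frac{\pi^2}b\operatorname{tr}U\Theta.\qquad∎$$

**Step 1: Reduction to sensor design.** Put $\Theta_t=T_t^{\mathsf T}T_t$. By (3.1), there is a matrix $0\prec Q_0\preceq I$ such that
$$\sum_t\operatorname{tr}\Theta_tQ_0\le(n+1)D,\qquad\ell_0:=-\ln\det Q_0=2(n+1)R_{0,n}(D).$$
Namely, $Q_0$ has eigenvalues $\delta_i/\mu_i$ on the right singular vectors of $T$, and equals the identity on $\ker T$.

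Let $\mathcal V_t$ be the span of the rows of $T_0,\dots,T_t$. We construct matrices $J_t\succeq0$ with range in $\mathcal V_t$ such that
$$\operatorname{tr}\Theta_t(I+J_0+\dots+J_t)^{-1}\le(1+\epsilon)\operatorname{tr}\Theta_tQ_0.\tag{C.1}$$
The vector $J_t^{1/2}\Xi$ is a linear function of $X^t$. Observe it at time $t$ in independent standard Gaussian noise, and let $Y_t$ be the conditional mean of $X_t$ given the observations so far. This reproduction is nonanticipative, and
$$d(Y)\le(1+\epsilon)(n+1)D,\qquad2\mathcal I(Y)\le\ln\det\Big(I+\sum_tJ_t\Big).\tag{C.2}$$

**Step 2: Construction.** Set $\delta=L^{-2/5}$, $\tau=\epsilon\delta/2$ and $m=L^2$. We evolve matrices $J,F$ in an auxiliary continuous time, starting from $J=0$, $F=I$. Define
$$P=(I+J)^{-1},\qquad Z=I-F^{-1}PF^{-\mathsf T},\qquad H=Z+\tau I.$$
There is one phase for each $t=0,\dots,n$. Phase $t$ runs as long as $\operatorname{tr}\Theta_tP>(1+\epsilon)\operatorname{tr}\Theta_tQ_0$. During it, let $\Theta$ be the positive multiple of $F^{\mathsf T}\Theta_tF$ with $\operatorname{tr}\Theta H=1$, and let
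$$S=H^{1/2}\Theta H^{1/2}+\delta Z\Theta Z,\qquad\dot J=F^{-\mathsf T}SF^{-1},\qquad\dot F=-\frac\delta2FS.\tag{C.3}$$
The matrix $J_t$ is the increment of $J$ in phase $t$.

Differentiation shows that $FF^{\mathsf T}=(I+\delta J)^{-1}$. Since $J\succeq0$,
$$\delta FF^{\mathsf T}\preceq P\preceq FF^{\mathsf T},\qquad0\preceq Z\preceq(1-\delta)I,\qquad\operatorname{tr}S\le1+\delta.$$
So the vector field is smooth along the solution, and $F$, $F^{-1}$, $J$ stay bounded on bounded intervals. The solution therefore continues until the phase ends.

In phase $t$, the flow preserves the block form $J=J'\oplus0$, $F=F'\oplus I$ relative to $\mathcal V_t\oplus\mathcal V_t^\perp$. The spaces $\mathcal V_t$ increase, so by induction $J_t$ has range in $\mathcal V_t$. Finally, the derivative of $\ln\det(I+J)$ is
$$\operatorname{tr}S(I-Z)\le1+\delta.\tag{C.4}$$
It remains to bound the total duration of the phases.

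**Step 3: Evolution equations.** Put
$$Q=(Q_0^{-1}+\delta J)^{-1},\qquad U=I-F^{-1}QF^{-\mathsf T},\qquad\ell=-\ln\det(I-U).$$
Then $0\preceq U\prec I$, and $\ell$ starts at $\ell_0$. From (C.3),
$$\dot Z=-\tfrac\delta2(SZ+ZS)+G,\qquad G:=\delta ZSZ+(1-\delta)(I-Z)S(I-Z),$$
$$\dot U=-\tfrac\delta2(SU+US)+\delta USU.$$
Consequently,
$$\dot\ell=-\delta\operatorname{tr}SU,\qquad\dot\ell-\operatorname{tr}\dot U=-\delta\operatorname{tr}USU.\tag{C.5}$$

While phase $t$ runs, $Q\preceq Q_0$ gives
$$\operatorname{tr}\Theta_t(P-Q)\ge\frac\epsilon{1+\epsilon}\operatorname{tr}\Theta_tP\ge\tau\operatorname{tr}\Theta_tFF^{\mathsf T}.$$
Equivalently, $\operatorname{tr}\Theta(U-Z)\ge\tau\operatorname{tr}\Theta$, that is,
$$\operatorname{tr}\Theta U\ge1.\tag{C.6}$$

**Step 4: A potential function.** For $M,N\succ0$, let
$$\mathcal D(M\|N)=\operatorname{tr}[M(\ln M-\ln N)-M+N].$$
This relative entropy is nonnegative, homogeneous and jointly convex. It does not increase under completely positive trace-preserving maps [20]. Define
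$$f(U,Z)=\mathcal D\Big(U+\frac\tau mI\ \Big\|\ \frac{Z+\tau I}m\Big).$$

For $0\prec K\preceq I$ we have
$$f(KUK,KZK)\le f(U,Z).\tag{C.7}$$
By continuity it suffices to consider $K\prec I$. Put $K'=(I-K^2)^{1/2}$. Apply the trace-preserving map $M\mapsto KMK\oplus K'MK'$ to both arguments of $\mathcal D$, and discard the nonnegative contribution of the second block. Then add $(\tau/m)(I-K^2)$ to both arguments. By homogeneity and convexity, this cannot increase $\mathcal D$, and (C.7) follows.

Taking $K=e^{-v\delta S/2}$ and letting $v\downarrow0$ shows that the first terms of $\dot U$ and $\dot Z$ together contribute at most zero to $\dot f$. For the remaining terms, note that
$$\nabla_Uf=\ln\Big(U+\frac\tau mI\Big)-\ln\frac Hm\preceq\Lambda I,\qquad\Lambda:=\ln\frac{2m}\tau,\tag{C.8}$$
and that the derivative of $f$ in $Z$, in the direction $G$, is
$$\frac{\operatorname{tr}G}m-\operatorname{tr}\Big[\Big(U+\frac\tau mI\Big)\mathcal L_H(G)\Big]\le\frac2m-\operatorname{tr}U\mathcal L_H(G).$$

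With $b$ as in Lemma C.1, put $c=(1-\delta)^3\pi^2/b$ and
$$\mathcal E=f(U,Z)+\Lambda(\ell-\operatorname{tr}U)+c\,\delta^{-4}\ell.$$
All three terms are nonnegative. Initially $Z=0$, so (C.8) and $f(0,0)=0$ show that $\mathcal E$ starts at a value at most $(\Lambda+c\delta^{-4})\ell_0$. By (C.5), the terms containing $\operatorname{tr}USU$ cancel, and
$$\dot{\mathcal E}\le\frac2m-\operatorname{tr}U\mathcal L_H(G)-c\,\delta^{-3}\operatorname{tr}SU.\tag{C.9}$$

**Step 5: Decrease of the potential.** Both traces in (C.9) are nonnegative. We distinguish two cases.

If $\operatorname{tr}(UZ\Theta Z)\ge\delta^2$, then $\operatorname{tr}SU\ge\delta^3$, and the last term of (C.9) is at most $-c$.

Otherwise, put $\Theta'=(I-Z)\Theta(I-Z)$. By (C.6) and the triangle inequality,
$$(\operatorname{tr}U\Theta')^{1/2}\ge\|U^{1/2}\Theta^{1/2}\|_F-\|U^{1/2}Z\Theta^{1/2}\|_F\ge1-\delta.$$
Since $Z$ commutes with $H$, we have $\operatorname{tr}\Theta'H\le1$ and $G\succeq(1-\delta)H^{1/2}\Theta'H^{1/2}$. Lemma C.1 then gives $\operatorname{tr}U\mathcal L_H(G)\ge c-\tau$.

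In both cases $\dot{\mathcal E}\le-(c-\tau-2/m)$, which is negative for small $\epsilon$. The potential is nonnegative and does not jump between phases. Hence every phase ends, (C.1) holds, and the total duration is at most
$$\frac{(\Lambda+c\,\delta^{-4})\,\ell_0}{c-\tau-2/m}.$$
We have $\Lambda=L+O(\ln L)$, $b=L+O(\sqrt L)$ and $\delta=L^{-2/5}$. By (C.2) and (C.4),
$$\kappa_\epsilon\le(1+\delta)\,\frac{\Lambda+c\,\delta^{-4}}{c-\tau-2/m}=\frac{L^2}{\pi^2}+O(L^{8/5}).\qquad∎$$
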